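# The Optimal Bias Exponent of Constrained Decoding for Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Token masking keeps a language model inside a prescribed set of outputs, but it distorts their probabilities. Let $p_b$ be the model's probability of leaving the set. With at most $K$ masked rollouts, the best known bound on the remaining KL divergence decays like $p_b^K$. We characterize the exponential rates, as functions of $p_b$, that a decoder can guarantee, and attain them with Audited Rejection for Constrained decoding (ARC). Without information about $p_b$, ARC has divergence $\exp(-4K(1-p_b)+o(K))$, and the constant $4$ is optimal. Given an upper bound on $p_b$, the optimal constant rises to $\pi^2$ as that bound tends to one. The guarantees need no lower bound on the importance weights and do not involve the size of the set. The expected number of rollouts is at most $1/(1-p_b)+1/K$. The matching lower bounds hold for all adaptive decoders.

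## 1 INTRODUCTION

A language model used for retrieval or recommendation must name an item that exists. The usual way to enforce this is to mask every token that cannot lead to a valid item. The result is valid, but its law differs from that of the model conditioned on validity.

Ye et al. (2025) correct this bias with DISC, which runs $K$ rounds of rejection sampling and, if all fail, resamples among $K$ further rollouts. Their main theorem bounds its KL divergence by

$$
O\Big(\frac{p_b^K}{1-p_b}\Big(\sqrt{\frac{p_b(1-p_b)}{K}}+\frac{p_b}{K}\Big)\Big), \tag{1}
$$

with at most $2K$ rollouts and at most $(1+e)/(1-p_b)$ on average. Shin et al. (2026) and Kurennoy et al. (2026) reach total variation $p_b^K$ with only $K$ rollouts. They also prove this minimax optimal among rules that select one of $K$ independent proposals.

Their lower bound comes from the event that all $K$ proposals have negligible importance weight. On any fixed model this event is superexponentially rare, once the threshold for "negligible" shrinks with $K$. The true exponent is therefore left open. We determine it by showing that the bias of a decoder is governed by a polynomial in $1-p_b$, which can be chosen far better than rejection sampling chooses it.

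Our contributions are the following. (1) We give a decoder that realizes the rate of any family of polynomials with bounded Bernstein coefficients, for arbitrary weights and at essentially the average cost of rejection sampling. (2) We prove that no adaptive decoder realizes any other rate. (3) We compute the optimal constants with and without knowledge of $p_b$.

## 2 PROBLEM DEFINITION

### 2.1 Notations and Background

Let $P_L$ be the law of an autoregressive model and $\mathcal S$ a set of complete sequences. Write $Z=P_L(\mathcal S)=1-p_b>0$. The target is $P_{\mathcal S}=P_L/Z$ on $\mathcal S$. We ignore sequences of probability zero.

A **rollout** generates one sequence $a$ with all invalid tokens masked. Call its law $\mu$. Its **weight** $x(a)$ is the product, over the decoding steps, of the total probability of the valid tokens. As in the analysis of DISC, we assume that the masks are exact and that rollouts end in $\mathcal S$ almost surely. Then

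$$
0<x(a)\le 1,\qquad \mu(a)x(a)=P_L(a),\qquad \mathbb E_\mu x=Z .
$$

A decoder has **budget $K$** if, for each $t$, it requests the next-token distribution at no more than $K$ prefixes of length $t$. It may know $\mathcal S$, choose its requests adaptively, and output any sequence. This covers $K$ rollouts with or without a trie, as well as beam search and particle methods of width $K$.

### 2.2 Rate Profiles

Write a real polynomial of degree at most $n$ in Bernstein form,

$$
r(s)=\sum_{j=0}^n r[j]\binom nj s^j(1-s)^{n-j},
$$

and let $\mathcal B_n$ consist of those with $r(0)=r[0]=1$ and $|r[j]|\le1$ for all $j$.

A **profile** is a continuous nonincreasing function $\varphi:[z,1]\to[0,1]$, where $0\le z<1$. It represents the claim that the total variation error is about $\varphi(Z)^K$ whenever $Z\ge z$. The choice $z=0$ assumes nothing about $p_b$.

**Definition 2.1.** A profile is *admissible* if for every $\varepsilon>0$ there are $n\ge1$ and $r\in\mathcal B_n$ with $|r|\le(\varphi+\varepsilon)^n$ on $[z,1]$. For $b\in(0,1)$, let $\rho(b)$ be the smallest constant that is admissible on $[1-b,1]$.

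Rejection sampling corresponds to $\varphi(s)=1-s$.

## 3 METHOD

### 3.1 Audited Rejection for Constrained Decoding (ARC)

ARC is rejection sampling with two changes. Rejected rollouts of very small weight are discarded. Also, an immediate acceptance is occasionally *audited*: the rest of the budget is spent, and the output may be exchanged for another candidate. These exchanges cancel most of the bias caused by running out of budget.

The inputs are a budget $K\ge2$, a threshold $m\in(0,1]$, a profile $\varphi$ and a tolerance $\varepsilon\in(0,1]$. A table of numbers $c_n[j]$ is computed once, independently of the model and of $\mathcal S$. For $1\le n<K$, choose a polynomial $c_{n-1}$ of degree at most $n-1$, with $|c_{n-1}[j]|\le m/K^2$, so that

$$
r_n(s)=(1-s)^n+s\,c_{n-1}(s) \tag{2}
$$

minimizes $\max_{[z,1]}|r_n|/(\varphi+\varepsilon)^n$. This is a linear program with constraints indexed by $s$. Put $r_0=1$.

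**Algorithm 1 (ARC).** Each rollout $a$ receives a bit $B\sim\mathrm{Bernoulli}(x(a))$. If $x(a)<m$ and $B=0$, the rollout is discarded. Otherwise it becomes the next *candidate* $(a_i,w_i,B_i)$, where $w_i=x(a_i)$ if $x(a_i)\ge m$, and $w_i=1$ if not.

1. Draw rollouts until one has $B=1$. If $K$ rollouts pass without this, return the last candidate, or the last rollout if there is no candidate.
2. If the accepted candidate is not the first candidate, return it. If it is the first, return it with probability $1-K^{-2}$.
3. Otherwise draw the rest of the $K$ rollouts, obtaining $k$ candidates in total. If $k=1$, return $a_1$. If $k\ge2$, put $J=B_3+\dots+B_k$, return $a_2$ with probability
$$
\frac{K^2\big(c_{k-2}[J]\,(w_1-w_2)\big)_+}{w_1},
$$
and return $a_1$ otherwise.

The last probability is at most one because $w_1\ge m$.

**Theoretical Analysis.** Let $Q$ be the output law of ARC, and let $q=\mu\{x<m\}$.

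**Theorem 3.1.** *Let $\varphi$ be admissible on $[z,1]$ and let $\varepsilon\in(0,1]$. There is $C=C(\varphi,\varepsilon)$ such that the following hold for all $K\ge2$, all $m\in(0,1]$, and every $L$ and $\mathcal S$.*

*(a) ARC uses at most $K$ rollouts, and at most $\frac{1-p_b^K}{1-p_b}+\frac1K$ in expectation.*

*(b) $\mathrm{KL}(P_{\mathcal S}\|Q)\le-\ln(1-p_b^K)+p_b/K^4$.*

*(c) Suppose $1-p_b\ge z$, and put $\Delta=(K/m)^C\big(\varphi(1-p_b)+q+\varepsilon\big)^K$. Then*

$$
\mathrm{TV}(P_{\mathcal S},Q)\le q^K+\Delta,\qquad
\mathrm{KL}(P_{\mathcal S}\|Q)\le\frac{3q^K+\Delta^2}{1-p_b}.
$$

Take $m=1/K$, and let $\varepsilon\to0$ slowly enough that $C\ln K=o(K)$. All weights are positive, so $q\to0$. Hence every instance with $1-p_b\ge z$ satisfies

$$
\limsup_{K\to\infty}\ \mathrm{KL}(P_{\mathcal S}\|Q)^{1/K}\le\varphi(1-p_b)^2. \tag{3}
$$

Part (b) covers small budgets and a wrong choice of $z$. In particular, suppose ARC replaces the resampling step of DISC. Convexity of KL and the inequality $-\ln(1-p_b^K)\le p_b/(K(1-p_b))$ bound the divergence by $2p_b^{K+1}/(K(1-p_b))$. This is (1) without its square-root term, at every $K\ge2$.

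### 3.2 Optimality

Admissibility is also necessary, even when no weight is below $1/K$.

**Theorem 3.2.** *Let $\varphi$ be a profile on $[z,1]$. Suppose that for every $\varepsilon>0$ and infinitely many $K$, some decoder of budget $K$ has*

$$
\mathrm{TV}(P_{\mathcal S},Q)\le(\varphi(1-p_b)+\varepsilon)^K
$$

*on all instances with $\mathcal S$ finite, $1-p_b\ge z$, and all weights at least $1/K$. Then $\varphi$ is admissible. The same conclusion follows from $\mathrm{KL}(P_{\mathcal S}\|Q)\le(\varphi(1-p_b)+\varepsilon)^{2K}$.*

On these instances $q=0$ when $m=1/K$, so the two theorems match. In particular, the minimax KL divergence over those with $p_b\le b$ is $\rho(b)^{2K+o(K)}$. The next theorem makes the rates explicit.

**Theorem 3.3.**

*(a) The profiles $e^{-2s}$ and $\sqrt{1-s}\,e^{-s}$ are admissible on $[0,1]$. If $c>2$, no admissible profile on $[0,1]$ satisfies $\varphi(s)\le e^{-cs}$ for all small $s$.*

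*(b) For $b\le3/4$,*
$$
\rho(b)=\frac{b}{(1+\sqrt{1-b})^2}.
$$
*For $b>3/4$, $\rho(b)\le b^{5/2}$.*

*(c) For $b\ge3/4$, put $A=\frac{\pi^2}{2}\arcsin^2\sqrt{1-b}$. Then*
$$
\frac{A}{1+2A}\le\ln\frac1{\rho(b)}\le\frac{A}{1-A/4}.
$$
*Consequently $\rho(b)^2=\exp\big(-\pi^2(1-b)+O((1-b)^2)\big)$ as $b\to1$.*

All proofs are in the supplementary materials.

## 4 COMPARISON OF RATES

The table gives the asymptotic factor by which each KL bound shrinks per allowed rollout. The last column gives the constant $c$ for which this factor is $e^{-(c+o(1))(1-p_b)}$ as $p_b\to1$.

| Decoder | Factor | $p_b=\frac12$ | $p_b=\frac34$ | $c$ |
|---|---|---|---|---|
| DISC, bound (1) | $\sqrt{p_b}$ | 0.707 | 0.866 | $1/2$ |
| Uniform race, Metropolis–Hastings | $p_b$ | 0.500 | 0.750 | $1$ |
| ARC, $\varphi=\sqrt{1-s}\,e^{-s}$ | $p_be^{-2(1-p_b)}$ | 0.184 | 0.455 | $3$ |
| ARC, $\varphi=e^{-2s}$ | $e^{-4(1-p_b)}$ | 0.135 | 0.368 | $4$ |
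| ARC, given the bound $b=p_b$ | $\rho(p_b)^2$ | 0.029 | 0.111 | $\pi^2$ |

The second row follows from $Q\ge(1-p_b^K)P_{\mathcal S}$, a consequence of the mixture representation of Shin et al. (2026). They also show that the two samplers in that row have the same output law. The third row needs no knowledge of $p_b$ and improves on both earlier bounds for every $p_b\in(0,1)$.

A sharper analysis of those samplers could not give the optimal rate. Suppose the weights take two values, $m$ and $1$. Uniform race maximizes $x(a_i)/U_i$ over independent uniforms $U_i$. With probability $p_b^K$ all scores are below one, and it returns a sequence of weight $m$. Otherwise its output is exact. Its total variation error is therefore $p_b^K P_{\mathcal S}\{x=1\}$, and by Pinsker's inequality its KL factor is at least $p_b^2$. Theorem 3.3(b) gives $\rho(p_b)^2<p_b^2$ for every $p_b\in(0,1)$.

## 5 RELATED WORKS

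**Constrained decoding.** The bias of masking has been addressed by learned corrections (Park et al., 2024), sequential Monte Carlo (Lipkin et al., 2025), and adaptive rejection sampling (Parys et al., 2026). The last method is exact but places no cap on the number of rollouts. Theorem 3.2 applies to each of them once a budget is imposed.

**Selection from finitely many proposals.** Block and Polyanskiy (2023) study this problem under divergence constraints. The closest results to ours are those of Shin et al. (2026) and Kurennoy et al. (2026). They show that the minimax total variation is $(1-1/M)^K$ when the density ratio is at most $M$. Here $M\le1/(1-p_b)$, and our comparisons concern guarantees in terms of $p_b$. Their lower bound explains the term $q^K$ in Theorem 3.1.

**Polynomial techniques.** Bernstein polynomials underlie Bernoulli factories (Nacu and Peres, 2005) and the debiasing method of Cui and Liu (2025). Chebyshev polynomials accelerate Gaussian samplers (Fox and Parker, 2017) and support-size estimators (Wu and Yang, 2019). Applying an expensive correction rarely is familiar from unbiased estimation (Rhee and Glynn, 2015).

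Several proof ideas are borrowed. Lemma A.1 adapts the robust local inverse of Moitra and Saks (2013), including their use of duality and complex analysis. Theorem 3.2 uses the polynomial method (Nisan and Szegedy, 1994). Theorem 3.3 uses discretized logarithmic potentials (Saff and Totik, 1997), the sector argument behind Hardy's uncertainty principle, and a Beurling–Malliavin multiplier built by rounding a zero-counting function, as in Koosis (1992).

## 6 DISCUSSION & CONCLUSION

The achievable bias exponents of budgeted constrained decoding are exactly the admissible profiles. When valid outputs are rare, the best KL exponent is $\pi^2(1-p_b)$ given a tight bound on $p_b$, and $4(1-p_b)$ uniformly without one.

These results concern exponents. We have not optimized the prefactor $(K/m)^C$, we report no experiments, and we claim no practical gain at very small budgets. A finite set can also be enumerated once $K\ge|\mathcal S|$, so the bounds matter when $\mathcal S$ is much larger than the budget. A closed form for $\rho(b)$ on $(3/4,1)$ remains open.

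---

# Supplementary Materials

## A Proofs of Theorems

We use four elementary facts.

**(F1)** The Bernstein coefficients of $r$ lie in a given interval if and only if $r(s)=\mathbb E\,h(B_1,\dots,B_n)$ for some $h$ with values in that interval, where the $B_i$ are independent $\mathrm{Bernoulli}(s)$ bits. Indeed, $r[j]$ is the average of $h$ over inputs with $j$ ones. Hence $\mathcal B_n\subset\mathcal B_{n+1}$ and $\mathcal B_n\mathcal B_{n'}\subset\mathcal B_{n+n'}$.

**(F2)** Chebyshev's inequality states that if $\deg r\le n$ and $s<z$, then
$$
|r(s)|\le T_n\Big(\frac{1+z-2s}{1-z}\Big)\max_{[z,1]}|r|.
$$
For $s\ge z-\delta$, the factor is at most $\exp\big(2n\sqrt{\delta/(1-z)}\big)$.

**(F3)** If $\zeta_1,\dots,\zeta_n\in(0,1]$ and $\sum_i1/\zeta_i\le2n$, then $\prod_i(1-s/\zeta_i)\in\mathcal B_n$. To see this, write each factor as $(1-s)-y_is$ with $y_i=1/\zeta_i-1\ge0$. Then $|r[j]|$ is the $j$th elementary symmetric mean of the $y_i$. By Maclaurin's inequality it is at most $(\frac1n\sum_iy_i)^j\le1$.

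**(F4)** If $s=\sin^2(\xi/2)$, then $|s|+|1-s|=\cosh(\operatorname{Im}\xi)$. So each $r\in\mathcal B_n$ satisfies $|r(\sin^2(\xi/2))|\le\cosh^n(\operatorname{Im}\xi)$. Conversely, if $\deg r\le n$ and this bound holds on $\mathbb C$ up to a factor $M$, then $|r[j]|\le(n+1)M$. Indeed,
$$
\sum_jr[j]\binom njt^j=(1+t)^n\,r\Big(\frac t{1+t}\Big)
$$
then has modulus at most $M(1+|t|)^n$. Apply Cauchy's estimate and $\max_{s\in[0,1]}\binom njs^j(1-s)^{n-j}\ge1/(n+1)$.

### A.1 Proof of Theorem 3.1

We first show that restricting the table to very small entries costs only a polynomial factor. We then compute the output law and bound its divergence.

**Lemma A.1.** *For each profile $\varphi$ and $\varepsilon>0$ there is $C_0$ with the following property. Let $M\ge1$ and $\eta\in(0,1]$. Suppose that $\deg r\le n$, $r(0)=1$, all $|r[j]|\le M$, and $|r|\le M(\varphi+\varepsilon)^n$ on $[z,1]$. Then some $\tilde r$ of degree at most $n$ has $\tilde r[0]=1$, $|\tilde r[j]|\le\eta$ for $j\ge1$, and*
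$$
|\tilde r|\le(2M/\eta)^{C_0}(\varphi+3\varepsilon)^n\quad\text{on }[z,1].
$$

*Proof.* By uniform continuity of $\varphi$, and by (F2) to the left of $z$, there is $\delta=\delta(\varphi,\varepsilon)\in(0,1)$ such that
$$
|r(s')|\le M(\varphi(s)+3\varepsilon)^n\qquad\text{for } s\in[z,1],\ \max(0,s-\delta)\le s'\le s.
$$
For $\theta\in I=[1-\delta,1]$, the polynomial with coefficients $\theta^jr[j]$ is
$$
r^\theta(s)=(1-s+\theta s)^n\,r\Big(\frac{\theta s}{1-s+\theta s}\Big).
$$
The argument of $r$ lies in $[\theta s,s]$. Thus $|r^\theta|\le M(\varphi+3\varepsilon)^n$ on $[z,1]$.

Let $\omega\in(0,1)$ be the harmonic measure of $I$, seen from $0$, in the unit disc slit along $I$. For a real polynomial $g(\theta)=\sum_{j\le n}g_j\theta^j$ and any $\gamma>0$, the two-constants theorem gives
$$
|g_0|\le\big(\max_I|g|\big)^\omega\Big(\sum_j|g_j|\Big)^{1-\omega}\le\gamma^{1-1/\omega}\max_I|g|+\gamma\sum_j|g_j|.
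$$
The right side is the support function of the compact convex set
$$
\gamma^{1-1/\omega}\operatorname{conv}\{\pm(1,\theta,\dots,\theta^n):\theta\in I\}+[-\gamma,\gamma]^{n+1},
$$
which therefore contains $(1,0,\dots,0)$. So there is a signed measure $\sigma$ on $I$, of total variation at most $\gamma^{1-1/\omega}$, whose moments satisfy $\sigma_0\ge1-\gamma$ and $|\sigma_j|\le\gamma$ for $1\le j\le n$.

Take $\gamma=\eta/(2M)$ and $\tilde r=\sigma_0^{-1}\int r^\theta\,d\sigma(\theta)$. Then $\tilde r[j]=r[j]\sigma_j/\sigma_0$, and the claims hold with $C_0=1/\omega$. ∎

Taking $\eta=1$ gives a criterion that we use later.

**Corollary A.2.** *Suppose that for every $\varepsilon>0$, along some sequence $n\to\infty$, there are polynomials of degree at most $n$ with $r(0)=1$, $\max_j|r[j]|\le e^{o(n)}$, and $|r|\le e^{o(n)}(\varphi+\varepsilon)^n$ on $[z,1]$. Then $\varphi$ is admissible.*

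**Quality of the table.** Choose $r\in\mathcal B_{n_0}$ with $|r|\le(\varphi+\varepsilon/3)^{n_0}$. By (F1), $r^{\lfloor n/n_0\rfloor}\in\mathcal B_n$. This power is bounded by $M(\varphi+\varepsilon/3)^n$ with $M=(3/\varepsilon)^{n_0}$.

Apply Lemma A.1 with tolerance $\varepsilon/3$ and $\eta=m/K^3$. The resulting $\tilde r$ has the form (2) with $c_{n-1}[j]=n\tilde r[j+1]/(j+1)$. These entries have modulus at most $m/K^2$, so they are feasible. Hence, for some $C_1=C_1(\varphi,\varepsilon)$,
$$
|r_n|\le(K/m)^{C_1}(\varphi+\varepsilon)^n\quad\text{on }[z,1],\qquad0\le n<K. \tag{4}
$$

**Number of rollouts.** Each rollout has $B=1$ with probability $Z$, so step 1 uses $(1-p_b^K)/Z$ rollouts on average. The audit adds at most $K\cdot K^{-2}$. This proves (a).

**The output law.** Imagine all $K$ rollouts drawn in advance. Each is discarded with probability
$$
d=\mathbb E_\mu\big[(1-x)\mathbf 1\{x<m\}\big]\le\min(q,p_b).
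$$
Thus $k\sim\mathrm{Bin}(K,1-d)$, and given $k$ the candidates are i.i.d. Let $\nu$ be the law of a candidate's sequence and $w(a)$ its assigned weight. Given $a$, the candidate's bit is $\mathrm{Bernoulli}(w(a))$. Whether or not $x(a)\ge m$,
$$
\nu(a)w(a)=\frac{P_L(a)}{1-d}=Z'P_{\mathcal S}(a),\qquad Z'=\frac Z{1-d}\in[Z,1].
$$

Fix $k\ge1$. Without exchanges, the output is the first accepted candidate among the first $k-1$, or else $a_k$. Its law is $P_{\mathcal S}+(1-Z')^{k-1}(\nu-P_{\mathcal S})$.

For $k\ge2$, the audit moves from $a$ to $a'$ the mass
$$
\nu(a)\nu(a')\,\mathbb E\big(c_{k-2}[J](w(a)-w(a'))\big)_+,\qquad J\sim\mathrm{Bin}(k-2,Z').
$$
Since $y_+-(-y)_+=y$, the net gain at $a$ is
$$
c_{k-2}(Z')\,\nu(a)(Z'-w(a))=Z'c_{k-2}(Z')\,(\nu(a)-P_{\mathcal S}(a)).
$$
By (2), the output law given $k\ge1$ is $P_{\mathcal S}+r_{k-1}(Z')(\nu-P_{\mathcal S})$. Averaging over $k$, we obtain
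$$
Q=(1-d^K)P_{\mathcal S}+\bar r\,(\nu-P_{\mathcal S})+d^K\nu_0,\qquad\bar r=\sum_{k\ge1}\Pr(k)\,r_{k-1}(Z'), \tag{5}
$$
where $\nu_0$ is a probability law.

**Proof of (b).** Put $u=\nu/P_{\mathcal S}-1=Z'/w-1$. Then $|u|\le1/m$ and $\mathbb E_{P_{\mathcal S}}u=0$. Since $\operatorname{Var}_\nu w\le Z'(1-Z')$,
$$
\mathbb E_{P_{\mathcal S}}u^2=\mathbb E_\nu\frac{(Z'-w)^2}{Z'w}\le\frac{p_b}m.
$$
Without exchanges the output law dominates $(1-p_b^K)P_{\mathcal S}$. The exchanges add a multiple of $\nu-P_{\mathcal S}$, whose coefficient has modulus at most $(m/K^2)Z'\Pr(k\ge1)$. Here $Z'\Pr(k\ge1)$ is the probability that a first candidate exists and is accepted, so it is at most $1-p_b^K$. Therefore
$$
Q/P_{\mathcal S}\ge(1-p_b^K)(1+\tau u)\quad\text{for some constant }\tau\text{ with }|\tau|\le m/K^2.
$$
We have $|\tau u|\le1/4$, and $-\ln(1+y)\le-y+y^2$ in that range. Taking expectations proves (b). We also obtain $Q/P_{\mathcal S}\ge Z/2$.

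**Proof of (c).** By (4), monotonicity of $\varphi$, and the binomial theorem,
$$
|\bar r|\le\varepsilon^{-1}(K/m)^{C_1}\big(d+(1-d)(\varphi(Z)+\varepsilon)\big)^K.
$$
For large enough $C$ this gives $|\bar r|\sqrt{2/m}\le\Delta$. The total variation bound now follows from (5).

For KL, put $v=d^K-\bar ru$ and $y=\max(1-v,Z/2)$. Then $Q/P_{\mathcal S}\ge y$, $1-y\le v$, and $|1-y|\le|v|$. Hence
$$
-\ln y\le\frac1y-1=(1-y)+\frac{(1-y)^2}y\le v+\frac{2v^2}Z.
$$
Taking expectations under $P_{\mathcal S}$ gives
$$
\mathrm{KL}(P_{\mathcal S}\|Q)\le d^K+\frac2Z\Big(d^{2K}+\frac{\bar r^2}m\Big)\le\frac{3q^K+\Delta^2}Z.\qquad∎
$$

### A.2 Proof of Theorem 3.2

By Pinsker's inequality it suffices to treat total variation. Fix $\varepsilon$, a budget $K\ge2$ for which the hypothesis holds, and $m=1/K$.

**The instances.** Let $\mathcal S$ consist of all binary strings of length $N$, each followed by the end token. The model emits $N$ uniform bits. After a string $a$ of length $N$, it emits the end token with probability $x_a\in\{m,1\}$ and a zero otherwise. After any longer prefix it emits the end token. The weights are the $x_a$, and a decoder of budget $K$ reads at most $K$ of them.

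Choose the $x_a$ independently, equal to $1$ with probability $p$.

**The polynomial.** Let $g_N(p)$ be the probability that the output is a valid sequence of weight $m$. Read the weight of the output, and pad with unread weights until exactly $K+1$ have been read. The successive answers are i.i.d. and independent of the decoder's coins. By (F1), $g_N$ has Bernstein coefficients in $[0,1]$ in degree $K+1$. Along a subsequence $N\to\infty$, these converge to the coefficients of a polynomial $g$.

As $N\to\infty$, $Z$ tends in probability to $s=m+(1-m)p$, and $P_{\mathcal S}\{x=m\}$ tends to $m(1-p)/s$. The hypothesis therefore gives
$$
\big|g(p)-m(1-p)/s\big|\le(\varphi(s)+\varepsilon)^K
$$
for $\max(z,m)<s<1$, and at the endpoints by continuity. Define
$$
r(s)=1-s-\frac{1-m}m\,s\,g\Big(\frac{s-m}{1-m}\Big).
$$
This has degree at most $n=K+2$ and satisfies $r(0)=1$. On $[\max(z,m),1]$ we have $|r|\le K(\varphi+\varepsilon)^K$. Since $m\to0$, (F2) and monotonicity of $\varphi$ give $|r|\le e^{o(n)}(\varphi+\varepsilon)^n$ on all of $[z,1]$.

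**Its coefficients.** With $m'=m/(1-m)$, we have $p=s-m'(1-s)$ and $1-p=(1+m')(1-s)$. As a form in $s$ and $1-s$, $g$ is thus dominated coefficientwise by $(s+(1+2m')(1-s))^{K+1}$. Its Bernstein coefficients in $s$ have modulus at most $(\frac{K+1}{K-1})^{K+1}\le27$. So $|r[j]|\le1+27K$, and Corollary A.2 applies. ∎

### A.3 Proof of Theorem 3.3(a)

**Construction.** Let $\sigma$ be the law of $\zeta=\sin^2(\theta/2)$, where $\theta$ has density $(1-\cos\theta)/\pi$ on $[0,\pi]$. Let $\zeta_i$ be its $i/n$ quantile for $1\le i\le n$, and put $r(s)=\prod_i(1-s/\zeta_i)$. Since $1/\zeta$ is decreasing,
$$
\frac1n\sum_i\frac1{\zeta_i}\le\int\frac{d\sigma}\zeta=2.
$$
So $r\in\mathcal B_n$ by (F3). In the same way, $\frac1n\sum_i\ln(1/\zeta_i)\le\int\ln(1/\zeta)\,d\sigma$.

The expansion $\ln|\cos\xi-\cos\theta|=-\ln2-2\sum_{k\ge1}k^{-1}\cos k\xi\cos k\theta$ gives
$$
\int\ln|\zeta-s|\,d\sigma=1-2s-\ln4,\qquad s\in[0,1].
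$$
For $\delta\in(0,1)$, the function $\zeta\mapsto\ln\max(|\zeta-s|,\delta)$ has variation at most $2\ln(1/\delta)$. Its average over the $\zeta_i$ is therefore within $2\ln(1/\delta)/n$ of its integral. By Dini's theorem, that integral tends uniformly to $1-2s-\ln4$ as $\delta\downarrow0$.

It follows that $\frac1n\ln|r(s)|\le-2s+o(1)$ uniformly on $[0,1]$, so $e^{-2s}$ is admissible. The polynomials $(1-s)^nr(s)\in\mathcal B_{2n}$ give the second profile.

**Optimality.** Suppose that $\varphi$ is admissible and $\varphi(s)\le e^{-cs}$ near zero, with $c>2$. For $\varepsilon>0$ take $r$ from Definition 2.1, and put
$$
u(t)=\frac1n\ln\Big|\sum_jr[j]\binom njt^j\Big|.
$$
This function is subharmonic, with $u(0)=0$, $u(\bar t)=u(t)$ and $u(t)\le|t|$. By the identity in (F4), there are $c'>1$ and $\delta>0$, independent of $\varepsilon$, such that $u(t)\le-c't+2\varepsilon$ on $[0,\delta]$.

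Choose $\beta\in(\pi/2,\pi)$ with $c'|\cos\beta|-2\sin\beta\ge1$, and choose $1<\gamma<\pi/\beta$. For a large constant $D$, independent of $\varepsilon$,
$$
u(t)\le-c'\operatorname{Re}t-2\operatorname{Im}t+D\operatorname{Re}\big[(te^{-i\beta/2})^\gamma\big]+2\varepsilon
$$
holds on the boundary of the sector $\{0<\arg t<\beta,\ |t|<\delta\}$. By the maximum principle it holds inside. Average over the upper half of the circle $|t|=\tau<\delta$, using $u\le\tau$ outside the sector. This gives
$$
0=u(0)\le-\frac{2-\pi/2}\pi\,\tau+D\tau^\gamma+2\varepsilon.
$$
Choosing first $\tau$ and then $\varepsilon$ small gives a contradiction. ∎

### A.4 Proof of Theorem 3.3(b)

Let $z=1-b$ and $\cosh\tau=(1+z)/(1-z)$, so that $e^{-\tau}=b/(1+\sqrt z)^2$. Applying (F2) at $s=0$ gives $\rho(b)\ge e^{-\tau}$.

The polynomial $r(s)=T_n\big(\frac{1+z-2s}{1-z}\big)/\cosh(n\tau)$ has $r(0)=1$ and is bounded by $2e^{-n\tau}$ on $[z,1]$. Its roots lie in that interval and satisfy
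$$
\sum_i\frac1{\zeta_i}=-r'(0)=\frac{n\tanh(n\tau)}{\sqrt z}.
$$
For $z\ge1/4$ this is at most $2n$, so (F3) gives $\rho(b)=e^{-\tau}$.

For $b>3/4$, take the least integer $\ell$ with $b^\ell\le3/4$. Then $b^\ell>9/16$, so $y=\sqrt{1-b^\ell}<2/3$. If $r\in\mathcal B_n$, then $r(1-(1-s)^\ell)\in\mathcal B_{n\ell}$, by replacing each bit in (F1) with the OR of $\ell$ bits. Hence
$$
\rho(b)^\ell\le\rho(b^\ell)=\frac{1-y}{1+y}\le(1-y^2)^{5/2}=b^{5\ell/2}.
$$
The last inequality is equivalent to $(1-y)^3(1+y)^7\ge1$. This holds at $y=0$ and $y=2/3$, and between them by log-concavity. ∎

### A.5 Proof of Theorem 3.3(c)

Put $\alpha=2\arcsin\sqrt{1-b}\le\pi/3$, so that $A=\pi^2\alpha^2/8<4$. Under $s=\sin^2(\xi/2)$, the interval $[1-b,1]$ corresponds to $\alpha\le|\xi|\le\pi$. Both bounds are proved by Fourier analysis in $\xi$.

**Upper bound on the exponent.** Fix $0<E<\ln(1/\rho(b))$. By taking powers, for arbitrarily large $n$ there is $r\in\mathcal B_n$ with $|r|\le e^{-En}$ on $[1-b,1]$. Put $\kappa=1+E/4$ and
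$$
f(\xi)=r(\sin^2(\xi/2))\,e^{-En\xi^2/8},\qquad G(\omega)=\int_{-\alpha}^{\alpha}f(\xi)e^{-i\omega\xi}\,d\xi.
$$
Let $\hat f$ be the same integral over $\mathbb R$. By (F4),
$$
|f(\xi)|\le\exp\big(\kappa n(\operatorname{Im}\xi)^2/2-En(\operatorname{Re}\xi)^2/8\big).
$$
For real $\omega$, shifting the contour to $\operatorname{Im}\xi=-\omega/(\kappa n)$ gives $|\hat f(\omega)|=O(e^{-\omega^2/(2\kappa n)})$. Also $|G-\hat f|=O(e^{-En})$ on $\mathbb R$. Here we use the bound on $r$ for $\alpha\le|\xi|\le\pi$, and $\pi^2/8>1$ for $|\xi|>\pi$. Thus
$$
|G(nv)|=O(e^{-nW(v)}),\qquad W(v)=\min\{v^2/(2\kappa),E\},\quad v\in\mathbb R.
$$
We have $\int\hat f=2\pi f(0)=2\pi$, and the range $|\omega|>n^{2/3}$ contributes $o(1)$. So for large $n$, some real $\omega_n$ with $|\omega_n|\le n^{2/3}$ has $|G(\omega_n)|\ge n^{-2/3}$.

The functions $G(\omega)e^{\pm i\alpha\omega}$ are bounded and analytic in the upper and lower half-planes, respectively. Their log-moduli are therefore at most the Poisson integrals of their boundary values, which gives
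$$
\ln|G(n(v+iy))|\le O(1)+n|y|\Big(\alpha-\frac1\pi\int_{\mathbb R}\frac{W(t)\,dt}{(t-v)^2+y^2}\Big).
$$
By Fatou's lemma, the lower limit of the subtracted term as $(v,y)\to0$ is at least
$$
\frac1\pi\int_{\mathbb R}\frac{W(t)}{t^2}\,dt=\frac2\pi\sqrt{\frac{2E}\kappa}.
$$
Suppose this exceeds $\alpha$. Averaging over a small circle of fixed radius centered at $\omega_n/n$ then gives $\ln|G(\omega_n)|\le-\Omega(n)$, a contradiction. Hence $E\le\kappa A$, that is, $E\le A/(1-A/4)$.

**A potential with quadratic decay.** For the other direction, reset
$$
\kappa=1+2A,\qquad\gamma=\frac{\pi\alpha}{2\kappa},\qquad E=\frac{\kappa\gamma^2}2=\frac A{1+2A}.
$$
Then $\gamma\le1/2$ and $1+\gamma^2\le\kappa$. Define
$$
\sigma(t)=\frac{\kappa t}{\pi^2}\ln\Big|\frac{t+\gamma}{t-\gamma}\Big|\quad(t>0),\qquad U(\zeta)=\int_0^\infty\ln\Big|1-\frac{\zeta^2}{t^2}\Big|\,\sigma(t)\,dt.
$$
The density $\sigma$ is positive and locally integrable, with a finite limit at infinity. In the upper half-plane $U=\operatorname{Re}\Phi$ for an analytic $\Phi$, and the Schwarz integral formula gives
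$$
\Phi'(\zeta)=\frac{\kappa\zeta}{\pi^2}\int_{\mathbb R}\ln\Big|\frac{t+\gamma}{t-\gamma}\Big|\frac{dt}{\zeta-t}=-\frac{i\kappa}\pi\,\zeta\log\frac{\zeta+\gamma}{\zeta-\gamma}.
$$
This derivative has only logarithmic singularities and equals $-i\alpha+O(|\zeta|^{-2})$ at infinity. So $U$ extends uniformly continuously to the closed half-plane, and $U(iy)=\alpha y+O(1)$ for $y>0$.

On the real axis, $\operatorname{Re}\Phi'(v)$ equals $-\kappa v$ for $|v|<\gamma$ and zero for $|v|>\gamma$. Since $U(iy)\to0$ as $y\downarrow0$, the boundary values of $U$ are $-W(v)$, where now $W(v)=\min\{\kappa v^2/2,E\}$.

**Rounding to an entire function.** Let $N(t)=\frac n2\int_0^{t/n}\sigma$. Define $t_k$ by $N(t_k)=k$, and put $F(\omega)=\prod_{k\ge1}(1-\omega^2/t_k^2)$. For nonreal $\omega$, let $\psi(t)=\ln|1-\omega^2/t^2|$. Integration by parts gives
$$
\ln|F(\omega)|-\frac n2U(\omega/n)=\int_0^\infty(N-\lfloor N\rfloor)\,d\psi.
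$$
The function $e^{2\psi}$ is a convex quadratic in $t^{-2}$. So $\psi$ first decreases and then possibly increases to its limit $0$, and the integral is at most $-\inf\psi$. The distance from $1$ to the ray $\{\lambda\omega^2:\lambda\ge0\}$ is at least $|\operatorname{Im}\omega|/|\omega|$. Therefore
$$
|F(\omega)|\le\frac{|\omega|}{|\operatorname{Im}\omega|}\,e^{nU(\omega/n)/2}. \tag{6}
$$
Because $|F(\omega)|\le F(i|\omega|)$, the function $F$ has exponential type at most $\alpha/2$. Set
$$
H(\omega)=F(\omega+i)F(\omega-i)\Big(\frac{\sin(\omega/n)}{\omega/n}\Big)^4.
$$
Then $H$ is even, has type at most $\alpha+4/n$, is nonnegative on $\mathbb R$, and satisfies $H(0)\ge1$. By (6) and uniform continuity of $U$,
$$
H(\omega)\le\frac{e^{o(n)}}{1+\omega^2}\,e^{-nW(\omega/n)}\quad\text{uniformly on }\mathbb R. \tag{7}
$$

**The polynomial.** By the Paley–Wiener theorem, the Fourier transform of $H$ is supported in $[-\alpha-4/n,\alpha+4/n]$. Poisson summation then shows that $\sum_{j\in\mathbb Z}H(j)e^{ij\xi}$ vanishes for $\alpha+4/n\le\xi\le\pi$. Define $r$, of degree at most $n$, by
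$$
r(\sin^2(\xi/2))=\frac{\sum_{|j|\le\gamma n}H(j)e^{ij\xi}}{\sum_{|j|\le\gamma n}H(j)}.
$$
Then $r(0)=1$, and the denominator is at least one. On $[\alpha+4/n,\pi]$ the numerator is minus the omitted tail, whose modulus is at most $e^{-En+o(n)}$ by (7). By (F2), $|r|\le e^{-En+o(n)}$ on all of $[1-b,1]$.

It remains to bound the coefficients. For $|v|\le\gamma$, the Legendre transform of $\ln\cosh$ satisfies
$$
\sup_y\,(vy-\ln\cosh y)=\sum_{k\ge1}\frac{v^{2k}}{2k(2k-1)}\le\frac{(1+v^2)v^2}2\le W(v).
$$
With (7), this gives $|r(\sin^2(\xi/2))|\le e^{o(n)}\cosh^n(\operatorname{Im}\xi)$ on $\mathbb C$. By (F4), all $|r[j]|\le e^{o(n)}$. Corollary A.2 now yields $\rho(b)\le e^{-E}$.

Finally, $A=\frac{\pi^2}2(1-b)+O((1-b)^2)$, which gives the stated asymptotics. ∎
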